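\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathbb F}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathbf e}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Col}{\operatorname{Col}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tn}[1]{\|#1\|_{\mathbb T}}

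\title{Nearly Quadratic Lower Bounds for Learning Integer-Valued Fourier-Sparse Functions from Separately Measured Quantum Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ye~\cite{Ye} showed that $\widetilde O(k)$ uniform quantum examples, measured separately, suffice to exactly learn a Boolean function with $k$ nonzero Fourier coefficients. We ask how far this extends beyond Boolean values. For functions of $n$ bits with values in $\{-q,\ldots,q\}$, we prove that the sample complexity under nonadaptive separate measurements is $k\min\{n,k,q^{3/4}\}$, up to factors polylogarithmic in $k$. For adaptive learners that measure a bounded number of copies at a time and keep only classical memory, we prove a lower bound of $k\min\{n,k,q^{1/2}\}$, up to one logarithmic factor. For $n\ge k$ and $q\ge k^2$, the sample complexity in both models is therefore $\widetilde\Theta(k^2)$. In contrast, the classical bound $O(nk)$ does not depend on the range. The adaptive lower bound uses global hypercontractivity on the space of binary matrices. Our lower bounds do not cover unrestricted joint measurements.
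\end{abstract}

\section{Introduction}
A function on $\F_2^n$ is \emph{$k$-Fourier-sparse} if it is a linear combination of at most $k$ parity functions. For Boolean functions of this kind, Ye~\cite{Ye} recently showed that exact learning takes $\Theta(nk)$ uniform classical examples but only $O(k\log^2k/\log\log k)$ uniform quantum examples. The quantum learner is modest: it measures one copy at a time, in one of two fixed bases.

The two upper bounds have different hypotheses. The classical one comes from sparse recovery~\cite{CP} and holds for all real-valued sparse functions. The quantum one uses a majority polynomial to correct errors, and so relies on the target taking two values. We show that some restriction on the values is necessary, and we quantify what a larger range costs.

\paragraph*{Integer-Valued Targets.}
Let $\cC(n,k,q)$ be the class of $k$-Fourier-sparse functions $f:\F_2^n\to\{-q,\ldots,q\}$. A learner receives copies of the uniform quantum example~\cite{BJ}
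\[
 |\psi_f\rangle\coloneqq2^{-n/2}\sum_{x\in\F_2^n}|x\rangle|f(x)\rangle .
\]
It \emph{learns} the class if, for every target $f$ in the class, it outputs $f$ with probability at least $2/3$. We count copies in the worst case and do not charge for computation.

\paragraph*{Measurement Models.}
An \emph{adaptive $b$-copy learner} works in rounds. In each round it applies an arbitrary measurement to at most $b$ fresh copies and keeps only the classical outcome. The measurement may depend on all earlier outcomes. A \emph{nonadaptive single-copy learner} has $b=1$ and fixes all its measurements in advance. Ye's learner, run with its worst-case budget, is of the latter kind.

\paragraph*{The Gap in Known Bounds.}
Sparse recovery learns $\cC(n,k,q)$ from $O(nk)$ examples. Finding the Fourier span first gives $O(k^2)$ (Proposition~\ref{prop:baseline}). The only lower bound we know of is $\Omega(k\log k)$, inherited from Boolean targets~\cite{ACLPW,QCC,Ye}. These bounds leave open whether $\widetilde O(k)$ separately measured copies suffice for every $q$.

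\paragraph*{Why a Larger Range Matters.}
In the Fourier basis of the label register, a quantum example splits into phase states with amplitudes $e^{2\pi i\theta f(x)}$. When $\theta$ is of order $1/q$, this amplitude is close to a low-degree polynomial in $f$, and its spectrum reflects that of $f$. For larger $\theta$, the state can look random even though $f$ is sparse. A lower bound must show that these components say little to any permitted measurement, including one that combines them coherently or is chosen with partial knowledge of $f$.

\subsection{Main Results}
The results hold for all integers $n,q\ge1$ and $1\le k\le2^n$. We write $\log$ for the binary logarithm and read it as at least one inside asymptotic bounds. A tilde hides factors polynomial in $\log k$.

\begin{theorem}[Nonadaptive sample complexity]
\label{thm:nonadaptive}
Let $\mu=\min\{n,k,q^{3/4}\}$. Every nonadaptive single-copy learner for $\cC(n,k,q)$ uses $\Omega(k\mu/\log\mu)$ copies. There is such a learner that uses $O(k\min\{n,k,q^{3/4}\log^2k\})$ copies.
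\end{theorem}

\begin{theorem}[Adaptive lower bound]
\label{thm:adaptive}
Fix $b\ge1$ and let $\mu=\min\{n,k,q^{1/2}\}$. Every adaptive $b$-copy learner for $\cC(n,k,q)$ uses $\Omega(k\mu/\log\mu)$ copies. The implied constant depends only on $b$.
\end{theorem}

For learners that measure a bounded number of copies at a time, the theorems have three consequences.
\begin{enumerate}
\item If $n\ge k$, then $\widetilde O(k)$ copies suffice if and only if $q$ is at most polylogarithmic in $k$. This is the exact extent of the near-linear bound of~\cite{Ye}.
\item If $n\ge k$ and $q\ge k^2$, the sample complexity lies between $\Omega(k^2/\log k)$ and $O(k^2)$.
\item If $n\le k$ and $q\ge n^2$, quantum examples save at most a factor $O(\log n)$ over classical examples. For Boolean targets they save a factor $\widetilde\Theta(n)$.
\end{enumerate}
We do not determine the adaptive complexity for intermediate $q$, where the exponent of $q$ lies between $1/2$ and $3/4$. We prove no new bound for unrestricted joint measurements, and the remaining logarithmic gap for Boolean targets is unaffected.

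\subsection{Related Work}
\paragraph*{Fourier-Sparse Functions.}
Arunachalam, Chakraborty, Lee, Paraashar, and de Wolf~\cite{ACLPW} learned sparse Boolean functions from $O(k^{3/2}\log^2k)$ quantum examples by first finding the Fourier span. Ye~\cite{Ye} replaced the span by short sums of Fourier samples. Our learner shares the two-stage design of these works, and it uses Ye's observation that a low-degree polynomial has its spectrum in a small sumset. It also uses random hashing of the spectrum, as in Gopalan et al.~\cite{GOSSW}, and a count of hypotheses by their distance to the target, as in Haviv and Regev~\cite{HR}.

\paragraph*{Restricted Measurements.}
The closest lower bound is due to Arunachalam, Bravyi, Dutt, and Yoder~\cite{ABDY}. They bounded a collision probability to show that degree-$d$ phase states need $\Omega(n^d)$ separately measured copies, and we start from the same quantity. Their argument applies to measurements fixed in advance. This restriction matters: Bittel et al.~\cite{BEGMS} showed that $O(n)$ adaptive single-copy measurements suffice for $d=2$. Lowe and Nayak~\cite{LN} used tail bounds on the information in one measurement to treat adaptive choices from a limited set of measurements. We also use a tail bound, but allow arbitrary choices.

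\paragraph*{Global Hypercontractivity.}
Ellis, Kindler, and Lifshitz~\cite{EKL1} proved a fourth-moment inequality for functions on spaces of linear maps. Evra, Kindler, and Lifshitz~\cite{EKL2} extended it to higher moments. We apply the latter result as a black box.

\subsection{Proof Overview}
In both lower bounds, $m$ is a small constant multiple of $\mu$. A phase state on $m$ qubits can reveal $m$ bits. We construct targets for which the informative phase states have relative weight $O(1/m)$, while all the others together reveal $O(\log m)$ bits.

\paragraph*{Part I: Hiding a Parity Under a Mask.}
The nonadaptive instance places a secret parity on a $\Theta(1/k)$ fraction of the domain. We add a random mask with $O(m)$ terms, each of size at most $m^{1/3}$. The mask scrambles the label frequencies above $m^{-1/3}$. A change of one in the label has only $O(1/m)$ of its squared norm at lower frequencies. The mask has range $O(m^{4/3})$, which explains the exponent $3/4$.

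\paragraph*{Part II: Withstanding Adaptivity.}
An adaptive learner could learn this mask and subtract it. We therefore use a function that masks itself, indexed by a binary matrix with $\Theta(m^2)$ entries. The collision probability of a measurement is a low-degree function of the matrix. Hypercontractivity shows that each measurement is informative for only a $2^{-\Omega(m^2)}$ fraction of targets. Finding an informative measurement then requires $\Omega(m^2)$ bits of information.

\paragraph*{Part III: A Matching Learner.}
The learner Fourier-samples the lowest $s$ label frequencies. After $\widetilde O(k(q/s)^3)$ copies, the target is determined by the samples and its restriction to a random affine subspace of dimension $\widetilde O(s)$. The learner cannot see this restriction. However, the functions with this property are few enough that $\widetilde O(ks)$ classical examples single out the target. The two costs agree at $s=q^{3/4}$.

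\section{Preliminaries}
Let $[m]=\{1,\ldots,m\}$ and $\e(t)=e^{2\pi it}$, and let $\tn t$ be the distance from $t$ to the nearest integer. For binary vectors, $[S\cdot x]$ is their inner product modulo two, read as an integer in $\{0,1\}$. We write $\dist(f,g)=\Pr_x[f(x)\ne g(x)]$ for uniform $x$. Complex inner products are conjugate-linear in the first argument. The letters $c,C$ denote positive constants that may change between occurrences. In the adaptive lower bound, constants may depend on $b$.

\subsection{Fourier Analysis}
Put $\chi_S(x)=(-1)^{S\cdot x}$ and $\widehat f(S)=\E_x[f(x)\chi_S(x)]$. We use the same definition for vector-valued $f$, for which Parseval's identity reads $\norm f_2^2\coloneqq\E_x\norm{f(x)}^2=\sum_S\norm{\widehat f(S)}^2$.

\begin{lemma}[Interpolation]
\label{lem:interpolation}
Let $\Gamma\subseteq\F_2^w$ have size at most $k$. There are points $x_1,\ldots,x_k$ such that, for every $u$, a function with Fourier support in $\Gamma$ is determined by its values at $x_1+u,\ldots,x_k+u$. Hence a nonzero $k$-Fourier-sparse function is nonzero on at least a $1/k$ fraction of inputs.
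\end{lemma}
\begin{proof}
These functions form a translation-invariant space of dimension at most $k$. Choose points whose evaluations span its dual. For the last assertion, average over $u$.
\end{proof}

\begin{lemma}[Sparse recovery~{\cite[Theorem~1.1]{CP}}]
\label{lem:cp}
Every fixed real $k$-Fourier-sparse function on $\F_2^w$ is recovered, with probability at least $0.9$, from $O(kw)$ independent uniform classical examples by minimizing the $\ell_1$ norm of the Fourier coefficients.
\end{lemma}
This form of the theorem is derived in~\cite[Lemma~4.2]{Ye}, by a proof that does not use Boolean values.

\subsection{Quantum Examples}
\begin{lemma}[Boolean lower bound~{\cite[Proposition~A.1]{Ye}}]
\label{lem:boolean}
For $1\le k\le2^n$, learning the $\{-1,1\}$-valued $k$-Fourier-sparse functions requires $\Omega(k\log k)$ copies, under arbitrary measurements.
\end{lemma}

Refining a measurement can only help the learner. We therefore describe a measurement by vectors $(v_z)$ with $\sum_zv_zv_z^*=I$, so that outcome $z$ has probability $|\langle v_z,\psi\rangle|^2$. For continuous outcomes, sums become integrals. For a vector $\phi$ in a specified subspace $\cH$ with projector $\Pi$, define the \emph{collision value}
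\[
 \Col(\phi)\coloneqq\dim\cH\sum_{z:\,\Pi v_z\ne0}\frac{|\langle v_z,\phi\rangle|^4}{\norm{\Pi v_z}^2}.
\]
The vectors $\Pi v_z$ form a measurement on $\cH$, and $\sum_z\norm{\Pi v_z}^2=\dim\cH$.

\subsection{Probability Inequalities}
If $a$ is uniform on $B$ consecutive integers, summing a geometric series gives
\begin{equation}
 |\E\,\e(a\xi)|\le\frac1{2B\tn\xi}.
 \label{eq:geometric}
\end{equation}
Relative entropy $\KL$ is measured in nats. By data processing, every event $E$ satisfies
\begin{equation}
 \KL(P\|R)\ge P(E)\ln\frac1{R(E)}-\ln2.
 \label{eq:dpi}
\end{equation}

A function $F$ on $\F_2^{K\times m}$ has \emph{degree at most $d$} if it is a linear combination of characters $A\mapsto(-1)^{\operatorname{tr}(XA)}$ with $\operatorname{rank}X\le d$. Any function of $Ax_1,\ldots,Ax_d$, for fixed vectors $x_i$, has degree at most $d$. A \emph{restriction of order at most $d$} is a set
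\begin{equation}
 \cR=\{A:(A-A_0)|_U=0,\ \operatorname{im}(A-A_0)\subseteq W\},
 \label{eq:restriction}
\end{equation}
where $U\le\F_2^m$ and $W\le\F_2^K$ are subspaces with $\dim U+\operatorname{codim}W\le d$.

\begin{proposition}[Global hypercontractivity~{\cite[Theorem~1.13]{EKL2}}]
\label{prop:ekl}
Suppose that $F$ has degree at most $d$ and that $\E_{A\in\cR}|F(A)|^2\le\varepsilon$ for every restriction $\cR$ of order at most $d$. Then, for every power of two $\ell\ge4$,
\[
 \E_A|F(A)|^\ell\le2^{200d^2\ell^2}\varepsilon^{\ell/2}.
\]
\end{proposition}

\section{Tools for the Lower Bounds}
\label{sec:tools}

\subsection{The Information in One Measurement}
We compare the outcome distribution of a measurement with a reference distribution. The state consists of a known vector and a perturbation, and the bound scales with the weight of the perturbation.

\begin{lemma}[Divergence bound]
\label{lem:divergence}
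Let $(\cH_\sigma)_{\sigma\in\cS}$ be mutually orthogonal subspaces of dimension at most $N_*$. Fix a vector $\psi_0$, weights $p_\sigma\ge0$ with sum $p$, and a measurement. There is a distribution $R$, depending only on these data, with the following property. Let
\[
 \psi=\psi_0+\sum_{\sigma\in\cS}\sqrt{p_\sigma}\,\phi_\sigma,
 \qquad \phi_\sigma\in\cH_\sigma,\quad\norm{\phi_\sigma}\le1,
\]
be a unit vector with outcome distribution $P$. Then every partition $\cS=\cG\cup\cB$ satisfies
\[
 \KL(P\|R)\le C\Bigl(p\ln(2|\cS|)+\ln(2N_*)\sum_{\sigma\in\cB}p_\sigma
 +\sum_{\sigma\in\cG}p_\sigma\Col(\phi_\sigma)\Bigr),
\]
where $\Col(\phi_\sigma)$ is taken in $\cH_\sigma$ and $C$ is universal.
\end{lemma}
\begin{proof}
Let $\Pi_\sigma$ project onto $\cH_\sigma$, and put
\[
 \gamma_z=\langle v_z,\psi_0\rangle,\qquad
 \beta_z=\langle v_z,\psi-\psi_0\rangle,\qquad
 \rho_z=\sum_\sigma p_\sigma\frac{\norm{\Pi_\sigma v_z}^2}{\dim\cH_\sigma}.
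\]
Let $R$ be the normalization of $R'_z=|\gamma_z|^2+\rho_z$. Applying $\ln y\le y-1$ to the normalizing constant gives
\[
 \KL(P\|R)\le\sum_z\Bigl(P_z\ln\frac{P_z}{R'_z}-P_z+R'_z\Bigr).
\]
If $\rho_z=0$, then $\beta_z=0$ and the summand vanishes, so we omit these outcomes.

For $y\ge0$ we have $y\ln y-y+1\le C(\sqrt y-1)^2\ln(2+y)$, because the ratio of the two sides has finite limits at $0$, $1$, and $\infty$. The numbers $\sqrt{P_z}$ and $\sqrt{R'_z}$ are the lengths of $(\gamma_z+\beta_z,0)$ and $(\gamma_z,\sqrt{\rho_z})$. The triangle and Cauchy--Schwarz inequalities thus give
\[
 \bigl(\sqrt{P_z}-\sqrt{R'_z}\bigr)^2\le|\beta_z|^2+\rho_z,
 \qquad P_z/R'_z\le1+|\beta_z|^2/\rho_z .
\]
Define $\Xi(\beta)=\sum_z|\beta_z|^2\ln(2+|\beta_z|^2/\rho_z)$. Since $\sum_z\rho_z=p$, we obtain $\KL(P\|R)\le C(p+\Xi(\beta))$.

Split $\beta=\beta^\cG+\beta^\cB$ according to the partition. Then $\Xi(\beta)\le C(\Xi(\beta^\cG)+\Xi(\beta^\cB))$, since $|\beta_z|\le2\max\{|\beta_z^\cG|,|\beta_z^\cB|\}$. Orthogonality gives $\sum_z|\beta^\cG_z|^2\le p$ and $\sum_z|\beta_z^\cB|^2\le\sum_{\sigma\in\cB}p_\sigma$. By Cauchy--Schwarz, $|\beta^\cB_z|^2\le|\cS|N_*\rho_z$, and hence
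\[
 \Xi(\beta^\cB)\le\ln(2+|\cS|N_*)\sum_{\sigma\in\cB}p_\sigma .
\]
For the other part, use H\"older's inequality and bound $\rho_z$ below by its $\sigma$-th term:
\[
 \sum_z\frac{|\beta_z^\cG|^4}{\rho_z}
 \le|\cS|^3\sum_{\sigma\in\cG}\sum_z\frac{p_\sigma^2|\langle v_z,\phi_\sigma\rangle|^4}{\rho_z}
 \le|\cS|^3\sum_{\sigma\in\cG}p_\sigma\Col(\phi_\sigma).
\]
The inequality $\ln(2+y)\le\ln(2+|\cS|^3)+y/|\cS|^3$ now yields
\[
 \Xi(\beta^\cG)\le p\ln(2+|\cS|^3)+\sum_{\sigma\in\cG}p_\sigma\Col(\phi_\sigma).\qedhere
\]
\end{proof}

\subsection{Isolating Subspaces}
For a large integer $m$, set
\[
 N=2^m,\qquad Q=m^3,\qquad\Theta=\{0,1/Q,\ldots,(Q-1)/Q\}\subseteq\mathbb R/\mathbb Z.
\]

\begin{lemma}[Isolation]
\label{lem:isolation}
Fix positive integers $J$ and $\Lambda$. There are integers $c_0,C_0$ such that the following holds for all large $m$, with $K=C_0m$. There exist sets $V_1,\ldots,V_K\subseteq\F_2^m$, whose indicators are $2^{c_0}$-Fourier-sparse, and weights $a_1,\ldots,a_K\in[m]$, with this property. Whenever $x\in X\subseteq\F_2^m$, $|X|\le J$, $\xi\in\Theta$, and $\tn{2\xi}\ge1/m$, at least $\Lambda m$ indices $i$ satisfy
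\[
 V_i\cap X=\{x\}\qquad\text{and}\qquad\max_\pm\frac{|1\pm\e(a_i\xi)|}2\le0.99 .
\]
\end{lemma}
\begin{proof}
Take $2^{c_0}\ge2J$. Independently for each $i$, let $V_i$ be the zero set of a uniform affine map $\F_2^m\to\F_2^{c_0}$, and let $a_i$ be uniform and independent of $V_i$. The indicator of $V_i$ is a product of $c_0$ functions of sparsity at most two.

Fix $X,x,\xi$. The values of the affine map are pairwise independent, so the first condition has probability at least $2^{-c_0}(1-J2^{-c_0})\ge2^{-c_0-1}$. By~\eqref{eq:geometric}, $\E\cos(4\pi a_i\xi)\le1/2$. Hence $\cos(4\pi a_i\xi)\le3/4$ with probability at least $1/7$. In that case $\cos^2(2\pi a_i\xi)\le7/8$, which implies the second condition. There are at most $N^JQ$ triples $(X,x,\xi)$. For large $C_0$, a Chernoff bound and a union bound finish the proof.
\end{proof}

\subsection{Choice of Parameters}
\label{sec:parameters}
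Let $\mu$ be the minimum in the lower bound being proved. If $\mu\le C_1\log(2k)$, that bound follows from Lemma~\ref{lem:boolean}. Otherwise put $m=\lfloor c_1\mu\rfloor$. We choose $c_1\le1/2$ sufficiently small and then $C_1$ sufficiently large. Thus $m$ exceeds any required constant, $m\ge\log k$, and $m+\log k\le n$.

The hard functions have inputs $(t,x)\in\F_2^r\times\F_2^m$ with $1\le r\le\log k$, and we put $\alpha=2^{-r}$. Unused variables contribute a fixed tensor factor, which we discard. All labels will lie in $\{0,\ldots,Q-1\}$. We may therefore take the label register to be $\C^Q$, extending the learner arbitrarily to labels that never occur. Define an orthonormal basis $(|\theta\rangle)_{\theta\in\Theta}$ and orthogonal subspaces $\cH_\theta\cong\C^N$ by
\[
 |y\rangle=Q^{-1/2}\sum_{\theta\in\Theta}\e(\theta y)|\theta\rangle,
 \qquad\cH_\theta=|t=0\rangle\otimes\C^N\otimes|\theta\rangle .
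\]
Both proofs use a random target. By averaging, we fix the learner's internal randomness so that its average success probability is at least $2/3$.

\section{The Nonadaptive Lower Bound}
\label{sec:nonadaptive}
Take the sets $V_i$ from Lemma~\ref{lem:isolation} with $J=4$ and $\Lambda=2$; the weights are not needed here. Put $B=\lceil m^{1/3}\rceil$. Draw independent uniform $Y_1,\ldots,Y_K\in\{0,\ldots,B-1\}$ and $S\in\F_2^m$, and define
\[
 g(x)=\sum_{i=1}^KY_i\mathbf1_{V_i}(x),\qquad
 f(t,x)=g(x)+\mathbf1_{t=0}\,[S\cdot x],
\]
with $r=\lfloor\log k\rfloor-2$. The sparsity of $f$ is at most $2^{c_0}K+2^{r+1}\le k$. Its values are nonnegative integers bounded by $KB=O(m^{4/3})$, which is at most $q$ and less than $Q$. Thus $f\in\cC(n,k,q)$.

\begin{lemma}[Fourth moment of the mask]
\label{lem:mask}
If $\tn\theta\ge1/B$, then every $u\in\C^N$ satisfies
\[
 \E_g\Bigl|\sum_xu_x\e(\theta g(x))\Bigr|^4\le4\norm u^4 .
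\]
\end{lemma}
\begin{proof}
Expand the left side over quadruples of points. Those that split into two equal pairs contribute at most $3\norm u^4$. In any other quadruple, some point occurs exactly once, and at least $2m$ sets $V_i$ contain that point and none of the others. The expected phase factors over the independent $Y_i$. By~\eqref{eq:geometric}, each of these $2m$ factors has modulus at most $1/2$. Such quadruples therefore contribute at most $N^{-2}(\sum_x|u_x|)^4\le\norm u^4$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:nonadaptive}]
Let $\psi_0$ be the quantum example of $(t,x)\mapsto g(x)$. Then $\psi_f=\psi_0+\sum_\theta\sqrt{p_\theta}\,\phi_\theta$ with $\phi_\theta\in\cH_\theta$, where, up to a phase in $\phi_\theta$,
\[
 p_\theta=\frac{\alpha|\e(\theta)-1|^2}Q,\qquad
 \phi_\theta=N^{-1/2}\sum_x[S\cdot x]\,\e(\theta g(x))|x\rangle .
\]
The weights sum to $2\alpha$. Let $\cB=\{\theta\in\Theta:\tn\theta<1/B\}$. Then
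\[
 \sum_{\theta\in\cB}p_\theta\le\Bigl(\frac{2Q}B+1\Bigr)\frac\alpha Q\Bigl(\frac{2\pi}B\Bigr)^2=O(\alpha/m).
\]
For $\theta\notin\cB$ and every $S$, Lemma~\ref{lem:mask} gives $\E_g|\langle v_z,\phi_\theta\rangle|^4\le4\norm{\Pi_\theta v_z}^4/N^2$. Hence $\E_g\Col(\phi_\theta)\le4$ for every fixed measurement. Lemma~\ref{lem:divergence} now gives
\[
 \E_{g,S}\KL(P\|R)=O(\alpha\log m),
\]
where $R$ depends on $g$ but not on $S$. The left side is thus an upper bound on the conditional mutual information $I(S;Z\mid g)$ of the outcome $Z$.

Since the measurements are fixed, their outcomes $Z_1,\ldots,Z_T$ are independent given $(g,S)$. The pair $(f,g)$ determines $S$, so Fano's inequality yields
\[
 (2m/3-1)\ln2\le I(S;Z_1,\ldots,Z_T\mid g)\le\sum_{j=1}^TI(S;Z_j\mid g)=O(T\alpha\log m).
\]
As $\alpha\le8/k$, we conclude that $T=\Omega(km/\log m)$.
\end{proof}

\section{The Adaptive Lower Bound}
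\label{sec:adaptive}
Put $d=4b$ and apply Lemma~\ref{lem:isolation} with $J=2d$ and $\Lambda=140d$. For a uniform matrix $A\in\F_2^{K\times m}$ with rows $A_i$, define
\[
 g_A(x)=\sum_{i=1}^Ka_i\mathbf1_{V_i}(x)[A_i\cdot x],\qquad
 f_A(t,x)=\mathbf1_{t=0}\,g_A(x).
\]
Let $r$ be the largest integer with $2^{r+c_0+1}K\le k$. Then $f_A$ is $k$-Fourier-sparse and $\alpha=\Theta(m/k)$. Its values are nonnegative integers bounded by $Km=O(m^2)$, which is at most $q$ and less than $Q$.

For $1\le j\le b$ and $\theta\in\Theta^j$, put
\[
 \phi_{A,\theta}=\bigotimes_{l=1}^jN^{-1/2}\sum_x\e(\theta_lg_A(x))|x\rangle .
\]
Call $\theta$ \emph{generic} if $\tn{2\sum_l\lambda_l\theta_l}\ge1/m$ for every nonzero $\lambda\in\{-4,\ldots,4\}^j$. For fixed $\lambda\ne0$ and uniform $\theta$, the element $2\sum_l\lambda_l\theta_l$ takes each value in $\Theta$ with probability at most $8/Q$. Hence all but an $O(1/m)$ fraction of $\Theta^j$ is generic.

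\begin{theorem}[Informative measurements are rare]
\label{thm:tail}
For every $j\le b$, every generic $\theta\in\Theta^j$, and every measurement on $(\C^N)^{\otimes j}$,
\[
 \Pr_A\bigl[\Col(\phi_{A,\theta})>2^b+1\bigr]\le2^{-cm^2}.
\]
\end{theorem}

We first write the collision value as a polynomial in the phases and bound its coefficients. We then substitute the phases of $g_A$ and show that the monomials are nearly orthogonal on every restriction.

\subsection{The Collision Polynomial}
For unit complex numbers $\omega=(\omega_{l,x})_{l\in[j],\,x\in\F_2^m}$, let $\phi_\omega=\bigotimes_lN^{-1/2}\sum_x\omega_{l,x}|x\rangle$. Expanding the fourth powers gives
\begin{equation}
 \Col(\phi_\omega)=\sum_\nu\kappa_\nu\prod_{l,x}\omega_{l,x}^{\nu_l(x)} .
 \label{eq:polynomial}
\end{equation}
Each $\nu_l$ has the form $\mathbf1_{\{x_1\}}+\mathbf1_{\{x_2\}}-\mathbf1_{\{x_3\}}-\mathbf1_{\{x_4\}}$. Thus $\nu$ ranges over at most $N^d$ maps $\F_2^m\to\{-2,\ldots,2\}^j$, each nonzero at no more than $d$ points.

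\begin{lemma}[Coefficient bounds]
\label{lem:coefficients}
We have $0\le\kappa_0\le2^b$ and $\sum_{\nu\ne0}|\kappa_\nu|^2\le16b\,6^b/N$.
\end{lemma}
\begin{proof}
Let the $\omega_{l,x}$ be independent and uniform on the circle. For one tensor factor $\phi$, the matrix $N^h\E(\phi\phi^*)^{\otimes h}$ is block diagonal, with all-ones blocks of size at most $h!$. Writing $\gamma_z=\langle v_z,\phi_\omega\rangle$, we deduce
\begin{equation}
 \E|\gamma_z|^{2h}\le(h!)^jN^{-jh}\norm{v_z}^{2h}.
 \label{eq:moments}
\end{equation}
The case $h=2$ gives $\kappa_0=\E\Col(\phi_\omega)\le2^j$.

Let $\partial_{l,x}$ differentiate with respect to the argument of $\omega_{l,x}$, and let $\Pi_{l,x}$ project the $l$-th factor onto $|x\rangle$. Then
\[
 \partial_{l,x}\Col(\phi_\omega)=4N^j\operatorname{Re}\langle y,i\Pi_{l,x}\phi_\omega\rangle,
 \qquad y=\sum_z\frac{|\gamma_z|^2\gamma_z}{\norm{v_z}^2}\,v_z .
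\]
Since $\sum_zv_zv_z^*=I$, we have $\norm y^2\le\sum_z|\gamma_z|^6/\norm{v_z}^4$. By~\eqref{eq:moments}, $\E\norm y^2\le6^jN^{-2j}$. Moreover, $\norm{\Pi_{l,x}\phi_\omega}^2=1/N$, so
\[
 \sum_{l,x}\E|\partial_{l,x}\Col(\phi_\omega)|^2
 \le16N^{2j-1}\sum_{l,x}\E\norm{\Pi_{l,x}y}^2\le\frac{16j\,6^j}N .
\]
By orthogonality of the monomials, the left side equals $\sum_\nu|\kappa_\nu|^2\sum_{l,x}\nu_l(x)^2$. This is at least $\sum_{\nu\ne0}|\kappa_\nu|^2$.
\end{proof}

\subsection{Restrictions and Concentration}
Substituting $\omega_{l,x}=\e(\theta_lg_A(x))$ in~\eqref{eq:polynomial} gives
\[
 F(A)\coloneqq\Col(\phi_{A,\theta})-\kappa_0=\sum_{\nu\ne0}\kappa_\nu\Phi_\nu(A),
 \qquad\Phi_\nu(A)\coloneqq\e\Bigl(\sum_{l,x}\nu_l(x)\theta_lg_A(x)\Bigr).
\]
Each $\Phi_\nu$ depends on $Ax$ for at most $d$ points $x$. Thus $F$ has degree at most $d$.

\begin{lemma}[Second moment on restrictions]
\label{lem:global}
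If $\theta$ is generic, every restriction $\cR$ of order at most $d$ satisfies $\E_{A\in\cR}|F(A)|^2\le C/N$.
\end{lemma}
\begin{proof}
Write $\cR$ as in~\eqref{eq:restriction}. We claim that
\begin{equation}
 \bigl|\E_{\cR}[\Phi_\nu\overline{\Phi_{\nu'}}]\bigr|\le N^{-d}
 \quad\text{if $\nu(x)\ne\nu'(x)$ for some $x\notin U$.}
 \label{eq:gram}
\end{equation}
Let $\cR_1=\{A:(A-A_0)|_U=0\}$. The set $\cR$ is an affine subspace of $\cR_1$ of codimension at most $dm$. Its density with respect to the uniform measure on $\cR_1$ is therefore a sum of at most $N^d$ signed characters $\chi(A)=\pm\prod_i(-1)^{A_i\cdot y_i}$.

On $\cR_1$, the rows are independent and uniform on cosets of $U^\perp$. The function $\Phi_\nu\overline{\Phi_{\nu'}}\chi$ is a product over rows of factors of modulus one. Let $X$ be the support of $\nu-\nu'$, and put $\xi=\sum_l(\nu_l(x)-\nu'_l(x))\theta_l$. Then $|X|\le2d$, and genericity gives $\tn{2\xi}\ge1/m$. For each of the $\Lambda m$ indices supplied by Lemma~\ref{lem:isolation}, the $i$-th factor is
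\[
 \e(a_i\xi[A_i\cdot x])(-1)^{A_i\cdot y_i}
 =\frac{1+\e(a_i\xi)}2(-1)^{A_i\cdot y_i}+\frac{1-\e(a_i\xi)}2(-1)^{A_i\cdot(y_i+x)} .
\]
The character $(-1)^{A_i\cdot y}$ has mean zero unless $y\in U$. Since $x\notin U$, at most one of the two terms has nonzero mean, so the factor has mean of modulus at most $0.99$. The expectation in~\eqref{eq:gram} thus has modulus at most $N^d\,0.99^{140dm}\le N^{-d}$, using $0.99^{70}<1/2$.

Now consider the Gram matrix of the functions $\Phi_\nu$ on $\cR$. In each row, at most $9^{b2^d}$ entries have $\nu-\nu'$ supported in $U$, and these have modulus at most one. By~\eqref{eq:gram}, the other entries have total modulus at most one. The operator norm is therefore at most $9^{b2^d}+1$, and Lemma~\ref{lem:coefficients} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Let $\ell$ be the largest power of two not exceeding $m/(800d^2)$. Markov's inequality, Proposition~\ref{prop:ekl}, and Lemma~\ref{lem:global} give
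\[
 \Pr_A[|F(A)|>1]\le2^{200d^2\ell^2}(C/N)^{\ell/2}\le\bigl(C^{1/2}N^{-1/4}\bigr)^\ell\le2^{-cm^2}.
\]
Since $\kappa_0\le2^b$, the theorem follows.
\end{proof}

The theorem also shows that the target is hard to guess: for every fixed function $g$,
\begin{equation}
 \Pr_A[g_A=g]\le2^{-cm^2}.
 \label{eq:guess}
\end{equation}
Indeed, take a generic $\theta\in\Theta$ and measure in a basis containing $N^{-1/2}\sum_x\e(\theta g(x))|x\rangle$. If $g_A=g$, then $\Col(\phi_{A,\theta})=N>2^b+1$.

\subsection{From One Measurement to an Adaptive Learner}
\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Suppose the learner uses at most $T$ copies. By supplying extra copies, we may assume that it runs for exactly $T$ rounds of $b$ copies. We may also assume $T\le k^2\le2^{2m}$, since otherwise there is nothing to prove.

\paragraph*{One round.}
Let $|\bot\rangle$ be the uniform superposition over inputs with $t\ne0$, with label zero. Then
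\[
 |\psi_{f_A}\rangle=\sqrt{1-\alpha}\,|\bot\rangle+\sqrt{\alpha/Q}\sum_{\theta\in\Theta}|t=0\rangle\otimes\phi_{A,\theta}\otimes|\theta\rangle .
\]
Its $b$-th tensor power has the form required by Lemma~\ref{lem:divergence}, with $\psi_0=(1-\alpha)^{b/2}|\bot\rangle^{\otimes b}$. The indices are pairs $\sigma=(I,\theta)$ with $\varnothing\ne I\subseteq[b]$ and $\theta\in\Theta^I$. The space $\cH_\sigma$ has factor $\cH_{\theta_l}$ in each position $l\in I$, and the line through $|\bot\rangle$ elsewhere. We have
\[
 \phi_\sigma=\phi_{A,\theta},\qquad p_\sigma=(1-\alpha)^{b-|I|}(\alpha/Q)^{|I|},\qquad
 |\cS|\le(Q+1)^b,\qquad N_*=N^b .
\]
The weights sum to at most $b\alpha$, and the indices with nongeneric $\theta$ have total weight $O(\alpha/m)$.

Call $A$ \emph{exceptional} for a measurement if $\Col(\phi_\sigma)>2^b+1$ for some index with generic $\theta$. By Theorem~\ref{thm:tail}, this has probability at most $(Q+1)^b2^{-cm^2}$ for each fixed measurement. For every other $A$, Lemma~\ref{lem:divergence} gives
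\begin{equation}
 \KL(P\|R)\le C\alpha\log m,
 \label{eq:round}
\end{equation}
where $R$ depends on the measurement but not on $A$.

\paragraph*{Two auxiliary experiments.}
Both experiments draw a uniform $A$ and run the learner. In the \emph{reference experiment}, each outcome is drawn from the distribution $R$ of the chosen measurement. In the \emph{modified experiment}, it is drawn from $R$ if $A$ is exceptional for that measurement, and from the true distribution otherwise. Let $\mathbf R$ and $\mathbf P$ be the respective joint laws of $A$ and the transcript. The chain rule and~\eqref{eq:round} give
\[
 \KL(\mathbf P\|\mathbf R)\le CT\alpha\log m .
\]

Let $E$ be the event that the output is $f_A$ or that $A$ is exceptional for some chosen measurement. A pair of $A$ and a transcript outside $E$ has the same probability under $\mathbf P$ as in the true experiment, where it is a failure. Hence $\mathbf P(E)\ge2/3$. Under $\mathbf R$, the transcript is independent of $A$. Together with~\eqref{eq:guess}, this gives
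\[
 \mathbf R(E)\le\bigl(1+T(Q+1)^b\bigr)2^{-cm^2}=2^{-\Omega(m^2)} .
\]
By~\eqref{eq:dpi}, $T\alpha\log m=\Omega(m^2)$. Since $\alpha=\Theta(m/k)$, we obtain $T=\Omega(km/\log m)$.
\end{proof}

\section{The Learning Algorithm and Its Sample Complexity}
\label{sec:upper}
It remains to prove the upper bound in Theorem~\ref{thm:nonadaptive}. The part that does not involve $q$ follows the span method of~\cite{ACLPW}, using Simon's measurement~\cite{Simon}.

\begin{proposition}[A bound for every range]
\label{prop:baseline}
There is a nonadaptive single-copy learner for $\cC(n,k,q)$ that uses $O(k\min\{n,k\})$ copies.
\end{proposition}
\begin{proof}
Measuring in the computational basis gives classical examples, so Lemma~\ref{lem:cp} gives $O(nk)$. For the other bound, let $U$ be the span of $\supp\widehat f$. Measuring the input register in the Hadamard basis gives an outcome $S$ with
\[
 \E_S\chi_S(u)=\Pr_x[f(x+u)=f(x)] .
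\]
This equals one for $u\in U^\perp$, so $S\in U$. For $u\notin U^\perp$, the function $f(x+u)-f(x)$ is nonzero and $k$-Fourier-sparse. Lemma~\ref{lem:interpolation} then gives $\Pr[S\cdot u=1]\ge1/(2k)$. Each outcome thus leaves any given proper subspace of $U$ with probability at least $1/(2k)$. As $\dim U\le k$, Markov's inequality shows that $20k^2$ outcomes span $U$ with probability at least $0.9$. Now apply Lemma~\ref{lem:cp} on $\F_2^n/U^\perp$, using $O(k^2)$ further copies.
\end{proof}

From now on we may assume $q\le k^{4/3}$. Put $s=\lceil q^{3/4}\rceil\le q$.

\subsection{Polynomial Fourier Samples}
\begin{lemma}[A low-degree embedding of the labels]
\label{lem:embedding}
There is a map $G:\{-q,\ldots,q\}\to\C^s$ whose coordinates are polynomials of degree at most $D=O(s)$, such that the matrix with columns $G(y)$ has operator norm at most one and
\[
 \norm{G(y)-G(y')}^2\ge\eta\coloneqq\tfrac14\bigl(s/(4q)\bigr)^3\qquad(y\ne y').
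\]
\end{lemma}
\begin{proof}
Put $H=4q$ and $G_0(y)=H^{-1/2}(\e(jy/H))_{j=1}^s$. The corresponding matrix is a submatrix of a unitary Fourier matrix. With $\xi=|y-y'|/H\in[1/H,1/2]$,
\[
 \norm{G_0(y)-G_0(y')}^2=\frac4H\sum_{j=1}^s\sin^2(\pi j\xi)
 =\frac1H\Bigl(2s+1-\frac{\sin((2s+1)\pi\xi)}{\sin\pi\xi}\Bigr).
\]
If $\xi\le1/(2s)$, use $\sin(\pi j\xi)\ge2j\xi$ in the middle expression. Otherwise use $\sin\pi\xi\ge1/s$ in the last one. In both cases the value is at least $4(s/H)^3$.

The exponents $2\pi ijy/H$ have modulus at most $\pi s/2$, and $\log H=O(s)$. Truncating the exponential series at a suitable degree $D=O(s)$ therefore changes each entry by at most $H^{-3}$. The matrix changes by at most $H^{-2}$ in Frobenius norm, so distances between columns change by at most $2H^{-2}\le(s/H)^{3/2}$. Let $G$ be half of the truncated map.
\end{proof}

View $G$ as a matrix, and let $|\chi_S\rangle$ be the Hadamard basis vectors. The operators $|\chi_S\rangle\langle\chi_S|\otimes G^*G$ sum to at most the identity. Together with a failure outcome, they form a measurement of one copy that returns $S$ with probability $\norm{\widehat{G\circ f}(S)}^2$. We call it the \emph{$G$-measurement}.

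\subsection{Counting Hypotheses by Distance}
Both stages of the analysis use the following union bound.

\begin{lemma}[Counting]
\label{lem:counting}
Let $\cL$ be a family of functions from a finite set to $\{-q,\ldots,q\}$. Suppose a random seed specifies a decoder and points $x_1,\ldots,x_M$, each uniformly distributed but not necessarily independent. Suppose every $g\in\cL$ is decoded from $(g(x_1),\ldots,g(x_M))$ with probability at least $3/4$. Then, for $f\in\cL$, $0<\delta<1$, and $\lambda\ge4M\ln(24Mq/\delta)$,
\[
 \sum_{g\in\cL\setminus\{f\}}e^{-\lambda\dist(f,g)}\le\delta .
\]
\end{lemma}
\begin{proof}
Let $j\ge1$ and suppose $\dist(f,g)\le j/(2M)$. By Markov's inequality, with probability at least $1/4$ the function $g$ is decoded from a tuple that differs from the tuple of $f$ in at most $j$ places. For each seed there are at most $(3Mq)^j$ such tuples. Hence there are at most $4(3Mq)^j$ such functions $g$.

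If $g\ne f$, both functions are decoded with probability at least $1/2$, and then their tuples differ. Thus $\dist(f,g)\ge1/(2M)$. For $j=\lceil2M\dist(f,g)\rceil$ it follows that $\dist(f,g)\ge j/(4M)$. The sum is therefore at most
\[
 4\sum_{j\ge1}\bigl(3Mq\,e^{-\lambda/(4M)}\bigr)^j\le4\sum_{j\ge1}(\delta/8)^j\le\delta.\qedhere
\]
\end{proof}

\subsection{Extending a Random Restriction}
Put $w=\lceil2D\log(k+1)\rceil+8$. Let $L:\F_2^w\to\F_2^n$ be a uniform linear map, and let $u_0\in\F_2^n$ be an independent uniform point. For any function $g$ on $\F_2^n$, write $g_u(y)=g(u+Ly)$.

\begin{lemma}[Extension]
\label{lem:extension}
There are a deterministic map $\Ext$ and a budget $T_1=O(\eta^{-1}k\log k)$ with the following property. For every $f\in\cC(n,k,q)$, if $\Sigma$ lists the successful outcomes of $T_1$ independent $G$-measurements of $\psi_f$, then
\[
 \Pr_{\Sigma,L,u_0}[\Ext(\Sigma,L,u_0,f_{u_0})=f]\ge0.99 .
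\]
\end{lemma}
\begin{proof}
Given $(\Sigma,L,u_0,h_0)$, call $h:\F_2^w\to\{-q,\ldots,q\}$ a \emph{candidate} if
\[
 \supp\widehat h\subseteq\supp\widehat{h_0}\qquad\text{and}\qquad\norm{G\circ h}_2=\norm{G\circ h_0}_2 .
\]
A candidate \emph{fits} $u\in\F_2^n$ if
\[
 \widehat{G\circ h}(L^\top S)=\chi_S(u+u_0)\,\widehat{G\circ h_0}(L^\top S)\qquad\text{for all }S\in\Sigma .
\]
Set $\tilde f(u)=h(0)$ for the first candidate $h$ that fits $u$, and $\tilde f(u)=0$ if there is none. Let $\Ext$ return a member of $\cC(n,k,q)$ nearest to $\tilde f$.

Let $\Gamma$ consist of the sums of at most $D$ elements of $\supp\widehat f$. It contains the Fourier supports of $f$ and $G\circ f$, and $|\Gamma|\le(k+1)^D$. The map $L^\top$ is injective on $\Gamma$ except with probability $|\Gamma|^22^{-w}<1/200$. Fix such an $L$ and any $u_0$, and take $h_0=f_{u_0}$. For every $u$, the Fourier support of $f_u$ is $L^\top\supp\widehat f$. The transform of $G\circ f_u$ vanishes outside $L^\top\Gamma$, and
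\[
 \widehat{G\circ f_u}(L^\top S)=\chi_S(u)\,\widehat{G\circ f}(S)\qquad(S\in\Gamma).
\]
Thus $f_u$ is a candidate and always fits $u$.

Consider another candidate $h$. Let $E$ be the set of frequencies at which the transforms of $G\circ h$ and $G\circ f_u$ differ. The two functions have equal norms, so they have the same squared Fourier mass $p$ on $E$. Parseval's identity and Lemma~\ref{lem:embedding} give
\[
 \eta\dist(h,f_u)\le\norm{G\circ h-G\circ f_u}_2^2\le4p .
\]
Each measurement returns an $S$ with $L^\top S\in E$ with probability $p$, and such an outcome rules out $h$. Hence $h$ fits $u$ with probability at most $\exp(-T_1\eta\dist(h,f_u)/4)$.

By Lemma~\ref{lem:interpolation} with a uniform translate, the candidates satisfy Lemma~\ref{lem:counting} with $M=k$. Apply that lemma with $\delta=1/(800k)$ and $\lambda=T_1\eta/4$. A budget $T_1=O(\eta^{-1}k\log k)$ then ensures $\Pr_\Sigma[\tilde f(u)\ne f(u)]\le1/(800k)$ for every $u$. By Markov's inequality, $\dist(\tilde f,f)<1/(4k)$ except with probability $1/200$. Distinct members of the class are at distance at least $1/(2k)$, by Lemma~\ref{lem:interpolation}. In this case $f$ is therefore the unique nearest member.
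\end{proof}

\subsection{Selecting the Target}
The learner does not know $f_{u_0}$. Algorithm~\ref{alg:main} instead lists all functions that $\Ext$ reconstructs from most of their own restrictions. Computing this list needs no examples beyond those that produced $\Sigma$.

\begin{algorithm}[tbp]
\caption{\textsc{LearnIntegerSparse}$(n,k,q)$}
\label{alg:main}
\begin{algorithmic}[1]
\Require Independent copies of $|\psi_f\rangle$, where $f\in\cC(n,k,q)$ and $q\le k^{4/3}$
\State Apply the $G$-measurement to $T_1$ copies, and let $\Sigma$ list the successful outcomes
\State Measure $T_2$ further copies in the computational basis
\State $\cL\gets\{g\in\cC(n,k,q):\Pr_{L,u_0}[\Ext(\Sigma,L,u_0,g_{u_0})=g]\ge0.9\}$
\State \Return a member of $\cL$ consistent with the $T_2$ examples, or $\mathsf{FAIL}$ if there is none
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:nonadaptive}]
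By Lemma~\ref{lem:extension} and Markov's inequality, $f\in\cL$ with probability at least $0.9$. Fix a list $\Sigma$ for which this holds.

\paragraph*{Success probability.}
We verify the hypothesis of Lemma~\ref{lem:counting} for $\cL$. The seed consists of $L$, $u_0$, and independent uniform points $y_1,\ldots,y_M\in\F_2^w$, where $M=O(kw)$ is the budget of Lemma~\ref{lem:cp}. Each point $x_i=u_0+Ly_i$ is uniform on $\F_2^n$.

For $g\in\cL$, the values $g(x_i)$ are uniform examples of the $k$-Fourier-sparse function $g_{u_0}$. The decoder recovers this function by Lemma~\ref{lem:cp} and then applies $\Ext$. It returns $g$ with probability at least $0.8$.

A function $g\ne f$ is consistent with the $T_2$ classical examples with probability at most $e^{-T_2\dist(f,g)}$. Take $T_2=\lceil4M\ln(240Mq)\rceil$. By Lemma~\ref{lem:counting}, the probability that any such member of $\cL$ survives is at most $0.1$. The algorithm thus succeeds with probability at least $0.8$.

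\paragraph*{Sample bound.}
We have $\eta^{-1}=O(q^{3/4})$, $w=O(q^{3/4}\log k)$, and $\log(Mq)=O(\log k)$. Consequently
\[
 T_1=O(kq^{3/4}\log k),\qquad T_2=O(kq^{3/4}\log^2k).
\]
Every measurement acts on one copy and depends only on $n,k,q$. Using the cheaper of this learner and that of Proposition~\ref{prop:baseline} proves the bound.
\end{proof}

\end{document}
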